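\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title{When can modulation beat plain noise?\\ Exact limits of private learning with a single sample per client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from devices that each hold one sample, publish its label, and protect its features against any change of Euclidean length at most one. A device may add Gaussian noise directly, apply a nonlinear modulating map first, or run any other mechanism with the same concentrated privacy budget. We prove that in high dimension the first option is optimal, including the constant. For Gaussian multi-index models with generic hidden directions, no one-shot protocol with $K$ clients has asymptotically smaller squared risk than plain noise with $(1+o(1))K$ clients. For single-index models, sequential interaction cannot lower the threshold at which learning begins. This gives the exact one-shot minimax risk of private linear regression and the exact recovery threshold of private principal component analysis. The results rest on a structure theorem: in all directions nearly orthogonal to a dictionary of polynomially many vectors, an arbitrary private mechanism acts as post-processed Gaussian noise. When the modulation is aligned with the signal, it can beat plain noise by an unbounded factor.
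\end{abstract}

\section{Introduction}
A device that has recorded one example cannot train a model, but it can publish a noisy version of the example and leave the training to a server. Vepakomma, Reisizadeh, Horv\'ath and Dahleh \cite{VRHD} study this arrangement for linear regression. Labels are public, and two feature vectors are neighbors when their distance is at most one. Their clients apply a cosine-modulated Lipschitz map before adding Gaussian noise, and their server removes the resulting bias. The privacy analysis uses only the Lipschitz constant, so a very large family of maps is available at the same cost.

This raises the question: \emph{does any transformation of the sample let the server learn more than plain additive noise does at the same privacy level?} There is reason to expect so. Noise of large variance $\sigma^2$ reduces the information in a degree-$l$ statistic by a factor of about $\sigma^{2l}$. A client that computes a Lipschitz nonlinear feature before adding the noise loses only about $\sigma^2$.

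We show that this advantage exists only near polynomially many directions (Theorem~\ref{thm:structure}). The statement covers every private mechanism, with no assumption of additivity, smoothness or unbiasedness. For Gaussian features it leads to a three-part answer.
\begin{enumerate}
\item Among one-shot protocols, plain noise is asymptotically optimal for all multi-index models at once, unless a polynomially long list fixed in advance correlates with the signal (Theorem~\ref{thm:oneshot}).
\item In single-index models, sequential interaction does not reduce the number of clients needed to obtain a first correlation with the signal (Theorem~\ref{thm:seq}).
\item After that point, a second round that modulates \emph{along} the current estimate can beat every one-shot protocol by an unbounded factor (Theorem~\ref{thm:tworound}).
\end{enumerate}

Section 2 gives the definitions and earlier work. Section 3 proves the structure theorem for one client. Sections 4 and 5 treat non-iterative and sequential schemes. Section 6 exhibits the gains from aligned modulation, and Section 7 discusses design choices and scope. The appendices contain a conditional central limit theorem and supporting estimates.

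\section{Preliminaries}
This section fixes the privacy notion, the protocols and the statistical models, and describes the closest earlier results along the way.

\subsection{Differential privacy}
We use the adjacency relation of \cite{VRHD} with the accounting adopted there, zero-concentrated differential privacy \cite{BS}. This is a form of metric privacy \cite{CABP,LY}.

\begin{definition}
A Markov kernel $Q$ from $\R^d$ to a standard Borel space is \emph{$\rho$-private} if, whenever $\norm{x-x'}\le1$, we have $Q_x\ll Q_{x'}$ and
\[
\int (dQ_x/dQ_{x'})^q\,dQ_{x'}\le e^{q(q-1)\rho}\qquad\text{for all }q>1 .
\]
\end{definition}
Budgets add under composition. Throughout, $\gamma_d$ is the standard Gaussian measure, $\xi$ denotes independent standard Gaussian noise, and
\[
\sigma^2=\frac1{2\rho},\qquad r^2=\frac1{1+\sigma^2}=\frac{2\rho}{1+2\rho}.
\]
If $M$ is $1$-Lipschitz, then $M(x)+\sigma\xi$ is $\rho$-private. \emph{Plain noise} is the rescaled release $w=r(x+\sigma\xi)$.

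Write $f^{[l]}$ for the degree-$l$ Hermite component of $f$, and let $T_rf(w)=\E f(rw+\sqrt{1-r^2}\,\xi)$. The operator $T_r$ multiplies $f^{[l]}$ by $r^l$. If $x\sim\gamma_d$, then $w\sim\gamma_d$ and $\E[f(x)\mid w]=T_rf(w)$.

A single mechanism is optimal for all Bayesian consumers of a counting query \cite{GRS}, but such universality fails for most richer domains \cite{BN,FMPD}. The closest positive results in high dimension are those of Dong, Su and Zhang \cite{DSZ} and of Wei, Bienstock and Polychroniadou \cite{WBP}. They compare Gaussian noise with other \emph{additive} noises, and measure the error in the released vector. We compare it with all mechanisms, and measure what can be learned from many releases. Aishwarya and Li \cite{AL} show that a contraction applied before Gaussian noise cannot increase the mutual information with $x$. It can still increase the information about a parameter of the law of $x$, as Section~\ref{sec:axis} shows.

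\subsection{Collaborative learning}
Client $i\le K$ holds $(x_i,y_i)$. Its release $Z_i$ consists of $y_i$ and the output of a $\rho$-private mechanism applied to $x_i$. The mechanism may depend on $i$, on $y_i$ and on public randomness. If it depends on nothing else, the protocol is \emph{one-shot}. If it may also depend on $Z^{i-1}=(Z_1,\dots,Z_{i-1})$, the protocol is \emph{sequential}. Our bounds are uniform over protocols, so we fix the public randomness. We write $G_i=(y_i,w_i)$ for a plain-noise release and $G^K$ for $K$ of them.

When all pairs of records are neighbors, minimax rates go back to \cite{DJW}, and the role of interaction is studied in \cite{STU,DF}. Those lower bounds do not apply under Euclidean adjacency, since two typical samples are at distance of order $\sqrt d$.

\subsection{Regression models}
A \emph{frame} is a matrix with orthonormal columns. The unknown parameter is a frame $U\in\R^{d\times k}$ drawn from a prior $\pi^{(d)}$. Given $U$, the samples are independent with law
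\begin{equation}\label{eq:model}
g(y,U^\top x)\,\nu(dy)\,\gamma_d(dx),\qquad g\ge0,\quad \int g(y,t)\,\gamma_k(dt)=1 ,
\end{equation}
where $\nu$ is the law of the label. We assume that $g\in L^p(\nu\otimes\gamma_k)$ for some $p\in(1,2]$. The objects $k,\nu,g,\rho$ are fixed as $d\to\infty$. The case $k=1$ is called single-index, and we then write $u$ for $U$.

This covers every classification model in which $x\sim\gamma_d$ and a finitely valued label depends on $x$ through $U^\top x$. It covers $y=f(U^\top x)+\tau\xi$ for $f\in L^2(\gamma_k)$ and $\tau>0$, with $p=3/2$. It also covers the unlabeled spiked model $x\sim\mathcal N(0,I+\lambda uu^\top)$ for every $\lambda>0$.

Call $h\in L^2(\gamma_k)$ \emph{observable} if it lies in the closed span of the functions
\begin{equation}\label{eq:gen}
\Big(\int\psi(y)g(y,\cdot)\,\nu(dy)\Big)^{[l]},\qquad \psi\text{ bounded},\ l\ge0 .
\end{equation}
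In the classification and regression models, the class probabilities and the regression function are observable. The Bayes risk given data $\cD$ is
\[
\cR_h(\cD)=\inf_{\widehat h=\widehat h(\cD)}\E\,\big\|\widehat h-h(U^\top\cdot)\big\|_{L^2(\gamma_d)}^2 .
\]

For a law $\pi$ on frames, put
\[
\Lambda_C(\pi)=\sup_{|\cA|\le(2d)^C}\int\max_{a\in\cA}\|U^\top a\|^2\,\pi(dU),
\]
where $\cA$ ranges over sets of unit vectors, which we call \emph{dictionaries}. The priors are \emph{spread} if $\Lambda_C(\pi^{(d)})\to0$ for every $C$. By a union bound, the uniform prior is spread. So is the uniform prior on $s$-sparse vectors with entries $\pm s^{-1/2}$ when $s/\log d\to\infty$, by Hoeffding's inequality.

\section{One private sample per client}
We begin with a single client. The aim is to describe everything that its release can reveal about a low-dimensional projection of its sample.

\subsection{Modulated learning}
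The client map of \cite{VRHD} is
\begin{equation}\label{eq:mod}
x\mapsto(1-\alpha)x+\frac{\lambda}{\sqrt m}\sum_{j=1}^m\cos(\omega\ip{x}{v_j}+\phi_j)\,v_j ,
\end{equation}
with orthonormal $v_j$ and noise calibrated to the Lipschitz bound $1-\alpha+\lambda\omega/\sqrt m$. In that protocol the phases are uniform and secret. The cosine term then has a law that does not depend on $x$, so the release is a post-processing of plain noise. With public phases, or with a general map, this argument is unavailable and its conclusion can fail. The next theorem locates the directions in which it can fail.

\subsection{The dictionary of a mechanism}
\begin{theorem}[Structure of private mechanisms]\label{thm:structure}
For all $\rho,\eta>0$ and positive integers $n,D$, there are $C,\theta>0$ with the following property. Let $d$ be arbitrary, let $X\sim\gamma_d$, and let $Z$ be the output of a $\rho$-private mechanism on $X$. There is a dictionary $\cA$ of size at most $(2d)^C$ such that, for every frame $V\in\R^{d\times n}$ with $\max_{a\in\cA}\|V^\top a\|\le\theta$, one can couple $Z$ with some $W\sim\gamma_n$ so that
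\[
\big\|\E[f(V^\top X)\mid Z]-\E[T_rf(W)\mid Z]\big\|_2\le\eta\norm{f}_{L^2(\gamma_n)}
\]
for all polynomials $f$ of degree at most $D$.
\end{theorem}

To read the conclusion, suppose that the input has density $f(V^\top x)$ with respect to $\gamma_d$. The first term is the likelihood ratio of the actual release. The second is the likelihood ratio obtained by applying plain noise and then the kernel from $W$ to $Z$, which does not depend on $f$.

\begin{proof}
Suppose the statement fails for some $\rho,\eta,n,D$. For each $i\ge3$, take the constants of Lemma~\ref{lem:clt} with tolerance $1/i$ and cumulant orders up to $i$. The failure supplies a dimension, a release $Z_i$ and a frame $V_i$ that is nearly orthogonal to the dictionary of that lemma but admits no coupling.

\emph{The posterior has a Gaussian limit.} Let $Y_s=sX+B_s$, where $B$ is an independent Brownian motion. Let $S_i$ be independent and uniform on $[0,i^{-1/2}]$. The enlarged release $Z_i^+=(Z_i,S_i,(Y_s)_{s\le S_i})$ is $\rho_i$-private, with $\rho_i=\rho+i^{-1/2}/2$. Let $\Pi_i$ be the law of $V_i^\top X$ given $Z_i^+$. By Lemma~\ref{lem:clt}, each cumulant of $\Pi_i$ of order at least three, along each fixed direction, tends to zero in probability.

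Since $\E\Pi_i=\gamma_n$, the random measures $\Pi_i$ are tight. Passing to a subsequence and using Skorokhod's theorem, assume that $\Pi_i\to\Pi$ weakly, almost surely. Then $\E\Pi=\gamma_n$. The maps $f\mapsto\Pi_i(f)$ and $f\mapsto\Pi(f)$ are $L^2$ contractions, so approximation by bounded continuous functions gives
\begin{equation}\label{eq:L2}
\norm{\Pi_i(f)-\Pi(f)}_2\to0\qquad\text{for every }f\in L^2(\gamma_n).
\end{equation}
Almost surely, all cumulants of $\Pi$ of order at least three therefore vanish along a countable dense set of directions. Gaussian laws are determined by their moments, so $\Pi=\mathcal N(m,A)$ for a random vector $m$ and a random matrix $A\succeq0$.

\emph{Privacy bounds the limiting precision.} Let $b$ be a continuous, compactly supported probability density on $\R^n$. Let $\ell_t$ be the density of $b(z-t)\,dz$ with respect to $\gamma_n$; it is bounded and continuous. If the input has law $\ell_t(V_i^\top x)\gamma_d(dx)$, then $Z_i^+$ has likelihood ratio $\Pi_i(\ell_t)$. The input laws for $t$ and $t'$ are translates by $V_i(t-t')$.

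The function $(a,a')\mapsto a^q(a')^{1-q}$ is jointly convex and lower semicontinuous on $[0,\infty)^2$, with the values $0$ when $a=0$ and $\infty$ when $a>0=a'$. Convexity, privacy and Fatou's lemma give
\begin{equation}\label{eq:limitpriv}
\E\big[\Pi(\ell_t)^q\,\Pi(\ell_{t'})^{1-q}\big]\le e^{q(q-1)\rho}\qquad\text{if }\norm{t-t'}\le1 .
\end{equation}
First take $b$ positive exactly on the open ball of radius $1/(4\sqrt n)$. If $A$ is singular, then $\Pi$ is carried by a hyperplane. Some rational $t$ and some coordinate vector $e_j$ then satisfy $\Pi(\ell_t)>0=\Pi(\ell_{t+e_j})$. By \eqref{eq:limitpriv} this has probability zero.

Hence $L=d\Pi/d\gamma_n$ exists, and $\log L$ is a quadratic polynomial with Hessian $-J$, where $J=A^{-1}-I$. For a unit vector $e$, take $t=(q-1)e$ and $t'=qe$. The linear terms cancel, and
\[
L(t)^qL(t')^{1-q}=L(0)\exp\big(q(q-1)\,e^\top Je/2\big).
\]
Shrinking $b$ to a point mass in \eqref{eq:limitpriv} and using Fatou's lemma again, we obtain
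\[
\E\Big[L(0)\exp\big(q(q-1)(e^\top Je/2-\rho)\big)\Big]\le1 .
\]
Since $L(0)>0$, letting $q\to\infty$ shows that $e^\top Je\le2\rho$ almost surely. Thus $A\succeq(1+2\rho)^{-1}I=(1-r^2)I$.

\emph{The coupling.} Extend the probability space so that it carries each $Z_i$ with its original joint law with $\Pi_i$. With fresh noise $\xi$, set
\[
W=r^{-1}\big(m+(A-(1-r^2)I)^{1/2}\xi\big).
\]
Given $\Pi$ and $Z_i$, the vector $rW+\sqrt{1-r^2}\,\xi'$ has law $\Pi$. Unconditionally it has law $\gamma_n$, so characteristic functions show that $W\sim\gamma_n$. Moreover,
\[
\E[T_rf(W)\mid Z_i]=\E[\Pi(f)\mid Z_i],\qquad \E[f(V_i^\top X)\mid Z_i]=\E[\Pi_i(f)\mid Z_i].
\]
The convergence in \eqref{eq:L2} is uniform on the unit ball of the finite-dimensional space of polynomials of degree at most $D$. So the coupling exists for large $i$, a contradiction.
\end{proof}

\subsection{Information carried by one client}
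We now express the theorem as a comparison of divergences. For a law $\pi$ on frames, write $f_\pi(x)=\int f(U^\top x)\,\pi(dU)$, and define $g_\pi(y,x)$ in the same way. Let $\sQ_\pi$ be the law of a client's release when its sample has density $g_\pi$. Let $\sQ_\circ$ be its law under the \emph{null} distribution $\nu\otimes\gamma_d$. For plain noise we write $\sG_\pi$ and $\sG_\circ$. Put $\Ent(f)=\E[f\log f]$, with expectations under the null. Then $\KL(\sQ_\pi\|\sQ_\circ)=\Ent(\E[g_\pi\mid y,Z])\le\Ent(g)<\infty$.

\begin{lemma}[Replacing one client]\label{lem:one}
For each $\eta>0$ there is $C$, independent of $d$ and of the $\rho$-private mechanism, with the following property. Let $\pi_1$ be a random law on frames, let $\pi_0$ be a conditional expectation of $\pi_1$, and let $\bar\pi=\E\pi_1$. Then
\begin{align}
\E\,\KL(\sQ_{\pi_1}\|\sQ_{\pi_0})&\le\E\,\KL(\sG_{\pi_1}\|\sG_{\pi_0})+\eta+C\Lambda_C(\bar\pi),\label{eq:onea}\\
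\E\,\KL(\sQ_{\pi_1}\|\sQ_\circ)&\le\E\,\KL(\sG_{\pi_1}\|\sG_\circ)+\eta+C\Lambda_C(\bar\pi).\label{eq:oneb}
\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:onea} equals $\E\,\KL(\sQ_{\pi_1}\|\sQ_\circ)-\E\,\KL(\sQ_{\pi_0}\|\sQ_\circ)$, and likewise for $\sG$. The map $g\mapsto\E[g_\pi\mid y,Z]$ contracts $L^p$, and $\Ent$ is uniformly continuous on bounded sets of nonnegative functions in $L^p$. We may therefore replace $g$ by $(1-1/L)\min(g,L)+c(y)$, where $L$ is large and $c(y)$ restores the normalization. So assume $1/L\le g\le L+1$. On this range $\Psi(a,b)=a\log(a/b)$ is Lipschitz and jointly convex.

Fix $\delta>0$. Choose $D$ so that the part of $g$ of Hermite degree above $D$ has $L^2$ norm at most $\delta$. Let $V$ span the eigenvectors of $\Gamma=\int UU^\top d(\pi_0+\pi_1)$ with eigenvalue above $\lambda$. It has at most $2k/\lambda$ columns. Define $f_j$ by
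\[
f_j(y,V^\top X)=\E[g_{\pi_j}(y,X)\mid y,V^\top X],\qquad j=0,1 .
\]
By Lemma~\ref{lem:lowrank} with $p=2$, a small $\lambda=\lambda(\delta)$ makes $f_j$ lie within $\delta$ of $g_{\pi_j}$ in $L^2$. Mixing and conditioning on $V^\top X$ are contractions that preserve Hermite degree. So the part of $f_j$ above degree $D$ also has norm at most $\delta$.

Fix $y$. Apply Theorem~\ref{thm:structure} to the mechanism used for this label, with tolerance $\delta$ and each $n\le2k/\lambda$. Let $\cA$ be the union of the dictionaries and $\theta$ the smallest threshold. If $\max_{a\in\cA}\|V^\top a\|\le\theta$, then, up to errors whose $\nu$-average is $O_L(\delta)$,
\begin{align*}
\E\Psi\big(\E[g_{\pi_1}\mid Z],\E[g_{\pi_0}\mid Z]\big)
&\approx\E\Psi\big(\E[T_rf_1(W)\mid Z],\E[T_rf_0(W)\mid Z]\big)\\
&\le\E\Psi(T_rf_1,T_rf_0)\le\E\Psi(T_rg_{\pi_1},T_rg_{\pi_0}).
\end{align*}
Here $\pi_0,\pi_1$ are held fixed. Both inequalities are Jensen's, and the second uses that $T_r$ commutes with conditioning on $V^\top X$. The outer terms are the two divergences in \eqref{eq:onea}, conditional on $y$.

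Otherwise the first divergence is at most $\log(L(L+1))$. Since $\lambda\|V^\top a\|^2\le a^\top\Gamma a$, this case has probability at most $2\Lambda_{C}(\bar\pi)/(\lambda\theta^2)$ once $(2d)^C\ge|\cA|$. Average over $(\pi_0,\pi_1)$ and then over $y$, and take $\delta$ small. This proves \eqref{eq:onea}. Replacing $g_{\pi_0}$ and $f_0$ by $1$ proves \eqref{eq:oneb}.
\end{proof}

\section{Non-iterative schemes}
Lemma~\ref{lem:one} lets us replace the clients' mechanisms by plain noise one at a time, as in Lindeberg's method. This shows that plain noise is asymptotically \emph{less noisy}, in the sense of K\"orner and Marton \cite{KM}, than any one-shot protocol. We then convert that comparison into one of risks.

\begin{theorem}[Optimality of plain noise]\label{thm:oneshot}
Consider model \eqref{eq:model} with spread priors, and let $K=K(d)\to\infty$. The following hold uniformly over $\rho$-private one-shot protocols.
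\begin{enumerate}
\item[(i)] Uniformly over random variables $S$ that are conditionally independent of the releases given $U$,
\[
I(S;Z^K)\le I(S;G^K)+o(K).
\]
\item[(ii)] For every observable $h$ and every $\varepsilon>0$,
\[
\cR_h(Z^K)\ge\cR_h\big(G^{\lceil(1+\varepsilon)K\rceil}\big)-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\cD_i=(Z_1,\dots,Z_{i-1},G_{i+1},\dots,G_K)$. By the chain rule,
\[
I(S;Z^K)-I(S;G^K)=\sum_{i=1}^K\big[I(S;Z_i\mid\cD_i)-I(S;G_i\mid\cD_i)\big].
\]
Let $\pi_1$ and $\pi_0$ be the posteriors of $U$ given $(S,\cD_i)$ and given $\cD_i$. The two conditional informations are then the two expectations in \eqref{eq:onea}, and $\bar\pi=\pi^{(d)}$. Each summand is at most $\eta+o(1)$, and $\eta$ is arbitrary.

(ii) The map $h\mapsto\cR_h(\cD)^{1/2}$ is a seminorm bounded by $\norm h_2$. We may therefore assume that $h$ is a finite combination of the functions \eqref{eq:gen}. Fix $\delta\in(0,1/2)$, a bounded $h'$ with $\norm{h-h'}_2\le\delta$, and $c>0$ with $c\norm{h'}_\infty\le\delta$.

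Let $S$ consist of $m=\lceil\delta K\rceil$ auxiliary pairs $S_j=(x'_j,b_j)$, independent given $U$. Here $x_j'\sim\gamma_d$, and $b_j=\pm1$ has conditional mean $c\,h'(U^\top x'_j)$. The entropy of a sign with mean $t$ has second derivative $-1/(1-t^2)$. Hence, for data $\cD$ conditionally independent of $S_j$ given $U$,
\[
\frac{c^2}2\cR_{h'}(\cD)\le I(S_j;U\mid\cD)\le\frac{c^2}{2(1-\delta^2)}\cR_{h'}(\cD).
\]
Since $I(S;U\mid\cD)=I(S;U)-I(S;\cD)$, part (i) and the chain rule give
\[
\frac{mc^2\,\cR_{h'}(Z^K)}{2(1-\delta^2)}\ge I(S;U\mid Z^K)\ge I(S;U\mid G^K)-o(K)\ge\frac{mc^2}2\cR_{h'}(G^K,S)-o(K).
\]
Thus $\cR_h(Z^K)\ge\cR_h(G^K,S)-O_h(\delta)-o(1)$.

It remains to trade $S$ for additional clients. Put $K'=\lceil(1+\varepsilon)K\rceil$. We have
\[
\sum_{j=K}^{K'-1}I(S;G_{j+1}\mid G^j)\le I(S;U)\le m\log2 ,
\]
so some summand is at most $m/(\varepsilon K)$. For this $j$, let $\pi_1$ and $\pi_0$ be the posteriors given $(G^j,S)$ and given $G^j$. Lemma~\ref{lem:obs} yields
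\[
\cR_h(G^j)-\cR_h(G^j,S)=\E\norm{h_{\pi_1}-h_{\pi_0}}_2^2\le C_h\,m/(\varepsilon K).
\]
More data can only lower the risk, so $\cR_h(G^{K'})\le\cR_h(G^K,S)+C_h\delta/\varepsilon+o(1)$. Let $d\to\infty$ and then $\delta\to0$.
\end{proof}

For linear regression, the problem studied in \cite{VRHD}, the optimal risk has a closed form.

\begin{corollary}[Exact minimax risk]\label{cor:linear}
Let $x\sim\gamma_d$ and $y=\ip\beta x+\tau\xi$ with $\tau>0$, and let $K/d\to\zeta\in(0,\infty)$. Put $s=2\rho/(1+(1+2\rho)\tau^2)$. Then
\[
\inf\ \sup_{\norm\beta=1}\E\|\widehat\beta-\beta\|^2\longrightarrow
\frac{\sqrt{(1+(\zeta-1)s)^2+4s}-1-(\zeta-1)s}{2s},
\]
where the infimum is over all $\rho$-private one-shot protocols and all estimators. Plain noise followed by ridge regression attains the limit.
\end{corollary}

\begin{proof}
Under plain noise, $w\sim\gamma_d$, and $y$ equals $r\ip\beta w$ plus independent Gaussian noise of variance $1-r^2+\tau^2$. This is a Gaussian linear model with signal-to-noise ratio $s$. For such a model, Dicker \cite{Dic} proves that ridge regression is asymptotically minimax over the sphere, with limiting relative squared error equal to the displayed value. By rotation invariance, that minimax risk equals the Bayes risk under the uniform prior. Apply Theorem~\ref{thm:oneshot}(ii) with $h(t)=t$ and let $\varepsilon\to0$, using continuity in $\zeta$.
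\end{proof}

\section{Sequential schemes}
An interactive server can steer the dictionary toward the signal, but only after learning something about the signal. We show that this prevents interaction from moving the recovery threshold. Let $k=1$. We say that a sequence of data sets \emph{fails to recover} $u$ if $\E\ip{\widehat u}{u}^2\to0$ for all unit-vector estimators $\widehat u$.

\begin{theorem}[Interaction does not lower the threshold]\label{thm:seq}
Let $k=1$, let the priors be arbitrary, and suppose that $K/\log d\to\infty$. If $G^{\lceil(1+\varepsilon)K\rceil}$ fails to recover $u$ for some fixed $\varepsilon>0$, then so does every $\rho$-private sequential protocol with $K$ clients.
\end{theorem}

\begin{proof}
If $g=1$ almost everywhere, all releases are independent of $u$ and there is nothing to prove. Otherwise let $l=l_*$ and $C_0$ be as in Lemma~\ref{lem:single}.

Consider the first $i$ releases of the protocol together with $b$ plain-noise releases from separate clients. Let $F(i,b)$ be the divergence of their joint law from its null counterpart, and let $\pi_{i,b}$ be the posterior of $u$. With $\sQ$ referring to client $i+1$, the chain rule gives
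\begin{align*}
\Delta(i,b):=F(i,b+1)-F(i,b)&=\E\,\KL(\sG_{\pi_{i,b}}\|\sG_\circ),\\
F(i+1,b)-F(i,b)&=\E\,\KL(\sQ_{\pi_{i,b}}\|\sQ_\circ).
\end{align*}
Both increments lie between $0$ and $\E\,\Ent(g_{\pi_{i,b}})\le\Ent(g)$. By convexity, $\Delta(i,b)$ is nondecreasing in $b$.

\emph{Short lists.} Suppose that the data $(Z^i,G^b)$ determine a list of $N$ vectors, and that a vector $a$ is chosen from the list with knowledge of $u$. We claim that, for every $L\ge1$,
\begin{equation}\label{eq:list}
\E\big[2\ip ua^{l}-\norm a^{2l}\big]\le C_0\,\frac{F(i,b+L)-F(i,b)+\log N}{L}.
\end{equation}
Let $\pi'$ be the posterior given the data and the index of $a$. Completing the square and using Lemma~\ref{lem:single}(a), the left side is at most
\[
\E\Big\|\int u^{\otimes l}d\pi'\Big\|^2\le C_0\,\E\,\KL(\sG_{\pi'}\|\sG_\circ).
\]
Divergence from a product measure is superadditive. So $L\,\E\,\KL(\sG_{\pi'}\|\sG_\circ)$ is at most the expected divergence from the null of $L$ further plain releases, conditional on the data and the index. Conditioning on the index raises that divergence by a mutual information of at most $\log N$. This proves \eqref{eq:list}.

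Take a dictionary of size at most $(2d)^C$ determined by $Z^i$, and fix $\theta>0$. If some member $a'$ has $|\ip u{a'}|\ge\theta$, choose $a=\pm\theta a'$ with $\ip ua\ge\theta^2$. Otherwise choose $a=0$. The left side of \eqref{eq:list} is at least $\theta^{2l}$ times the probability of the first case. With $L_0=\lfloor\varepsilon K/2\rfloor$, and using $\log d=o(K)$, we conclude that
\begin{equation}\label{eq:nolist}
F(i,L_0)=o(K)\quad\Longrightarrow\quad\max_{j\le i}\E\Lambda_C(\pi_{j,0})\to0\ \text{ for every }C .
\end{equation}

\emph{A sharp exchange of clients.} Suppose that $F(i,L_0)=o(K)$. Apply \eqref{eq:oneb} conditionally on $Z^j$, which fixes the next mechanism. By \eqref{eq:nolist}, $F(j+1,b)\le F(j,b+1)+o(1)$ uniformly in $j<i$ and $b$. Therefore
\begin{equation}\label{eq:sharp}
F(i,b)\le F(0,b+i)+o(K).
\end{equation}

\emph{A crude exchange that always holds.} Put $C_1=\lceil C_0^2\rceil$. We claim that, for $i+m\le K$,
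\begin{equation}\label{eq:crude}
F(i+m,b)\le F(i,b+C_1m)+o(K).
\end{equation}
Fix $\eta>0$, and let $V$ be the frame that Lemma~\ref{lem:single}(b) associates with $\pi_{i,b}$. Its number of columns is bounded in terms of $\eta$. Let $a$ be the point nearest to $VV^\top u$ in a fine net of the unit ball of its range. A net of size $N(\eta)$ ensures that $2\ip ua^l-\norm a^{2l}\ge\|V^\top u\|^{2l}-\eta/C_0$. Lemma~\ref{lem:single}(b) and \eqref{eq:list}, with $L=L(\eta)$ large, now give
\[
F(i+1,b)-F(i,b)\le3\eta+C_1\Delta(i,b+L).
\]
Let $\bar F(i,b)$ be the average of $F(i,b+j)$ over $0\le j<M$. The shift by $L$ changes the corresponding average of $\Delta$ by at most $L\,\Ent(g)/M$. For $M=M(\eta)$ large, monotonicity of $\Delta$ therefore gives $\bar F(i+1,b)\le\bar F(i,b+C_1)+4\eta$. Iterate, and use $0\le\bar F-F\le M\,\Ent(g)$. As $\eta$ is arbitrary, \eqref{eq:crude} follows.

\emph{Induction.} Let $K'=\lceil(1+\varepsilon)K\rceil$. The hypothesis says that $\E\|\int uu^\top d\pi_{0,K'}\|_{\rm op}\to0$. So the frame in Lemma~\ref{lem:single}(b) is empty with probability tending to one, and $\Delta(0,K')\to0$. Hence $F(0,K')=o(K)$.

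Suppose that $F(i,L_0)=o(K)$, and let $m=\min(\lfloor L_0/C_1\rfloor,K-i)$. By \eqref{eq:crude} and \eqref{eq:sharp},
\[
F(i+m,L_0)\le F(i,2L_0)+o(K)\le F(0,K')+o(K)=o(K).
\]
Starting from $i=0$, a bounded number of such steps reaches $i=K$. Finally, \eqref{eq:nolist} applied to the dictionary $\{\widehat u\}$ gives $\E\ip{\widehat u}u^2\to0$.
\end{proof}

\begin{corollary}[Exact threshold for principal components]\label{cor:pca}
Let $x\sim\mathcal N(0,I+\lambda uu^\top)$ with $u$ uniform, let $K/d\to\zeta\in(0,\infty)$, and put
\[
\zeta_*=\Big(\frac{1+2\rho}{2\rho\lambda}\Big)^2 .
\]
If $\zeta<\zeta_*$, every $\rho$-private sequential protocol fails to recover $u$. If $\zeta>\zeta_*$, the top eigenvector of the plain-noise sample covariance has a nonvanishing correlation with $u$.
\end{corollary}

\begin{proof}
The plain release has law $\mathcal N(0,I+\lambda r^2uu^\top)$, and $\zeta_*=(\lambda r^2)^{-2}$. Above this value, the top sample eigenvector has positive limiting squared overlap with the spike \cite{Paul,BGN}.

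Below it, the joint law of the samples is contiguous to the null law \cite{OMH}. This rules out recovery from plain noise. Indeed, given a correlated $\widehat u$, measure the variance along $\widehat u$ on a small further fraction of clients. For some $c>0$, the event that it exceeds $1+c$ has vanishing null probability and nonvanishing probability under the spike, contradicting contiguity. Now apply Theorem~\ref{thm:seq} with $(1+\varepsilon)\zeta<\zeta_*$.
\end{proof}

\section{Unbounded gains from aligned modulation}
The preceding theorems leave two openings: the signal may lie on a short known list, or an earlier round may have located it. Cosine modulation exploits both. In this section $c$ and $C$ are absolute constants.

\subsection{Multiple orthonormal vectors}\label{sec:axis}
Let $x\sim\mathcal N(0,I+uu^\top)$ with $u$ uniform on the coordinate vectors. Each client releases $(\cos x_j+\sigma\xi_j)_{j\le d}$. This is \eqref{eq:mod} with $\alpha=\omega=1$, $m=\lambda^2=d$ and zero phases. The coordinates have mean $e^{-1/2}$, except for the spiked one, which has mean $e^{-1}$. By a sub-Gaussian tail bound, $Cr^{-2}\log d$ clients identify $u$ with probability tending to one.

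Under plain noise,
\[
I(u;G^K)\le K\,\KL\big(\mathcal N(0,1+r^2)\,\|\,\mathcal N(0,1)\big)\le Kr^4/4 ,
\]
so Fano's inequality requires $cr^{-4}\log d$ clients. The ratio is unbounded as $\rho\to0$. In particular, Theorem~\ref{thm:oneshot} is false without a condition on the prior.

\subsection{A single vector along the current estimate}
Let $u$ be uniform and $x\sim\gamma_d$. Let $y=\pm1$ have conditional mean $f(\ip ux)$, where
\[
f(t)=\tfrac1{16}\big(2\sin t-e^{3/2}\sin2t\big).
\]
Put $b=\int f'(t)\cos t\,\gamma_1(dt)=(1+e^{-2}-e-e^{-3})/16$, which is nonzero. The client map in step 2 below is $1$-Lipschitz, so the protocol is $\rho$-private.

\begin{algorithm}[ht]
\caption{Two-Round Modulated Protocol}\label{alg}
\begin{algorithmic}[1]
\State Half of the clients use plain noise. The server broadcasts a unit estimate $v$ of $u$.
\State Each remaining client sends $y$ and $z=(I-vv^\top)x+\cos(\ip xv)\,v+\sigma\xi$.
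\State The server averages $y\ip zv(I-vv^\top)z$ to obtain $\bar z$, and returns $\widehat u=v+\bar z/b$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tworound}
Let $K/d\to\zeta\in[r^{-8},\infty)$. Every $\rho$-private one-shot protocol has
$\liminf\E\norm{\widehat u-u}^2\ge c/(\zeta r^6)$. Algorithm~\ref{alg}, with a suitable first-round estimator, has $\limsup\E\norm{\widehat u-u}^2\le C/(\zeta r^4)$.
\end{theorem}

\begin{proof}
The function $f$ is odd and Lipschitz, with $|f|\le1/2$. Its Hermite coefficients satisfy $\widehat f_1=0$ and $\widehat f_3\ne0$, because $\int f'\,d\gamma_1=0\ne\int f'''\,d\gamma_1$. Uniformly in $t\in(0,1]$, we therefore have
\begin{equation}\label{eq:dist}
\big\|T_tf(\ip u\cdot)-T_tf(\ip{u'}\cdot)\big\|_2^2=2\sum_{l\ge3}t^{2l}\widehat f_l^{\,2}\big(1-\ip u{u'}^l\big)\asymp t^6\norm{u-u'}^2 .
\end{equation}
Under plain noise, $y$ has conditional mean $T_rf(\ip uw)\in[-1/2,1/2]$. So the divergence and the squared Hellinger distance between the releases for $u$ and $u'$ are both of order $r^6\norm{u-u'}^2$.

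Apply Fano's inequality to a packing of size $e^{cd}$ in a spherical cap of squared radius $cd/(Kr^6)$. This bounds the plain-noise minimax risk below by a constant times $d/(Kr^6)$. By invariance, the same holds for the Bayes risk. By \eqref{eq:dist} with $t=1$, the Bayes risk for $u$ is within constant factors of $\cR_f$, whatever the data. Theorem~\ref{thm:oneshot}(ii) with $\varepsilon=1$ gives the lower bound.

The plain-noise family has local Hellinger metric dimension $O(d)$. For such a family, the Le Cam--Birg\'e estimator has squared Hellinger error $O(d/K)$ with probability at least $1-e^{-d}$ \cite{Bir}. Using it in step 1 gives $\norm{v-u}^2\le Cd/(Kr^6)$ on that event.

Condition on $u$ and $v$, and write $u_\perp=(I-vv^\top)u$. Gaussian integration by parts gives
\[
\E\bar z=\E\big[f'(\ip ux)\cos\ip vx\big]\,u_\perp=\big(b+O(\norm{u-v})\big)u_\perp .
\]
Each summand of $\bar z$ has second moment at most $(1+\sigma^2)^2d=d/r^4$. Also $\norm{u-v-u_\perp}=\norm{u-v}^2/2$. The conditional risk is thus at most $C\norm{u-v}^4+Cd/(Kr^4)$. Its expectation is at most $C/(\zeta^2r^{12})+C/(\zeta r^4)+o(1)$, and $\zeta\ge r^{-8}$ completes the proof.
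\end{proof}

\section{Parameters and scope}
We close by reading the results as design rules. In a one-shot protocol with a spread prior, no choice of $\alpha,\lambda,\omega,m$ in \eqref{eq:mod} improves asymptotically on $\lambda=0$, and neither does any other mechanism. The budget enters only through $r^2=2\rho/(1+2\rho)$. Clients need not know which model the server will fit. Modulation becomes useful when its direction correlates with the signal. The choice in Algorithm~\ref{alg} is accordingly parallel to the current estimate, whereas \cite{VRHD} choose it orthogonal.

The theorems assume that the features are standard Gaussian outside the hidden subspace, and that $\rho$ and $k$ are fixed. The compactness argument gives no explicit rate of convergence. Optimality is statistical, and the best server computation may be expensive. The bounds also hold under Gaussian differential privacy with parameter $\sqrt{2\rho}$, which implies $\rho$-privacy and is satisfied by plain noise. They do not cover a constraint at a single pair $(\varepsilon,\delta)$, or protocols that return adaptively to the same client.

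\appendix
\section{Gaussian posteriors outside a dictionary}
This appendix proves the central limit theorem behind Theorem~\ref{thm:structure}. It makes no privacy assumption. Classical results describe the projections of a high-dimensional law along \emph{random} directions \cite{Sud,DiF}, and Reeves \cite{Ree} gives quantitative versions suited to posteriors. We need a statement for all directions outside a small, fixed exceptional set. Our tool is Eldan's stochastic localization \cite{Eld}, in the Bayesian form of \cite{EM}.

Let $X\sim\gamma_d$, let $Z$ be any random variable defined jointly with $X$, and let $Y_s=sX+B_s$ with $B$ an independent Brownian motion. Write $\E_s$ for expectation given $Z$ and $(Y_t)_{t\le s}$. For a unit vector $u$, let $\kappa_j(u)$ be the process whose value at time $s$ is the $j$th cumulant of $\ip uX$ under $\E_s$. Let $\mu$ be the product of the underlying probability measure with Lebesgue measure on $[0,1]$.

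\begin{lemma}\label{lem:clt}
For all $\eta>0$ and $D\ge3$ there are $C,\theta>0$, independent of $d$ and $Z$, with the following property. There is a dictionary $\cA$ of size at most $(2d)^C$ such that every unit vector $u$ with $\max_{a\in\cA}|\ip ua|\le\theta$ satisfies
\[
\mu(|\kappa_j(u)|>\eta)\le\eta\qquad\text{for }3\le j\le D .
\]
\end{lemma}

\begin{proof}
We use the standard filtering equation. With $m_s=\E_sX$, the process $\widetilde B_s=Y_s-\int_0^sm_t\,dt$ is a Brownian motion for the observed filtration, and for every polynomial $f$,
\begin{equation}\label{eq:filter}
d\,\E_sf(X)=\big\langle\E_s[f(X)(X-m_s)],\,d\widetilde B_s\big\rangle .
\end{equation}

\emph{An occupation estimate.} Let $dN=\ip v{d\widetilde B}+b\,ds$ with $\int\norm v^2d\mu<\infty$ and $\E|N_1|+\int|b|\,d\mu\le M$. Then, for all $t,\delta>0$,
\begin{equation}\label{eq:occ}
\mu(\norm v>\delta)\le\mu(|N|>t)+4tM/\delta^2 .
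\end{equation}
To see this, take $\varphi\in C^2$ with $\varphi(0)=\varphi'(0)=0$ and $1_{[-t,t]}\le\varphi''\le1_{[-2t,2t]}$. Then $\varphi\ge0$ and $|\varphi'|\le2t$. It\^o's formula for $\varphi(N)$ gives $\frac12\int_{|N|\le t}\norm v^2d\mu\le2tM$, and \eqref{eq:occ} follows from Markov's inequality.

\emph{Regularizing the third moments.} Let $A_s$ be the conditional covariance of $X$, and put $H_i=\E_s[(X-m_s)_i(X-m_s)(X-m_s)^\top]$. By \eqref{eq:filter},
\[
dA=\sum_iH_i\,d\widetilde B^i-A^2\,ds .
\]
For $\tau>0$, set $P=(I+\tau A)^{-1}$ and $\widetilde H_i=PH_iP$. Since $AP=(I-P)/\tau$, It\^o's formula gives
\[
d(AP)=\sum_i\widetilde H_i\,d\widetilde B^i-\Big(PA^2P+\tau\sum_iPH_iPH_iP\Big)ds .
\]
All the stochastic integrals are true martingales, because $X$ has all moments and $\norm P_{\rm op}\le1$. Both $A$ and $AP$ are positive semidefinite, with initial mean at most $I$. So each of the two subtracted drifts has $\mu$-integral at most $I$. As $P^2\preceq P$, we have $\widetilde H_i^2\preceq PH_iPH_iP$, and hence
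\begin{equation}\label{eq:matrix}
\int A^2\,d\mu\preceq I,\qquad\int\sum_i\widetilde H_i^2\,d\mu\preceq I/\tau .
\end{equation}
Define the vector processes $v(u)=(u^\top H_iu)_{i\le d}$ and $\widetilde v(u)=(u^\top\widetilde H_iu)_{i\le d}$. Note that $\kappa_3(u)=\ip{v(u)}u$.

The nonnegative process $N=u^\top(A-AP)u=\tau u^\top A^2Pu$ has $\int N\,d\mu\le\tau$. Its diffusion coefficient is $v(u)-\widetilde v(u)$, and it satisfies the hypothesis of \eqref{eq:occ} with $M=3$. Take $t=\sqrt\tau$. Given $\delta>0$, we can then fix $\tau=\tau(\delta)$ so that
\begin{equation}\label{eq:reg}
\mu\big(\norm{v(u)-\widetilde v(u)}>\delta\big)\le\delta\qquad\text{for every unit }u .
\end{equation}

\emph{The dictionary.} Regard $\widetilde v(u)$ as an element of $\mathbb H=L^2(\mu;\R^d)$. By \eqref{eq:matrix} its squared norm is at most $1/\tau$. Each matrix entry of $(\widetilde H_i)_{i\le d}$ is also an element of $\mathbb H$. Expand these entries in an orthonormal basis of their finite-dimensional span, and collect the coefficients of the $l$th basis element into a deterministic symmetric matrix $C_l$. Parseval's identity gives
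\[
\sum_lC_l^2=\int\sum_i\widetilde H_i^2\,d\mu\preceq I/\tau .
\]
It also shows that the Gaussian process $u\mapsto u^\top(\sum_l\xi_lC_l)u$ has canonical metric $\norm{\widetilde v(u)-\widetilde v(u')}_{\mathbb H}$.

The matrix Gaussian series inequality \cite{Tro} states that
\[
\E\Big\|\sum_l\xi_lC_l\Big\|_{\rm op}\le\Big(2\log(2d)\,\Big\|\sum_lC_l^2\Big\|_{\rm op}\Big)^{1/2}.
\]
Sudakov's minoration states that $N'$ points at mutual canonical distance at least $t$ force an expected supremum of at least $ct\sqrt{\log N'}$. Together they show that $\{\widetilde v(u):\norm u=1\}$ has a $\delta^2$-net $\{\widetilde v(u_j)\}$ of size $(2d)^{O(1/(\tau\delta^4))}$.

For each $j$, put into $\cA$ an orthonormal eigenbasis of $\Gamma_j=\int\widetilde v(u_j)\widetilde v(u_j)^\top d\mu$. Let $\theta=\delta^2\sqrt\tau$. If $\max_{a\in\cA}|\ip ua|\le\theta$, then $u^\top\Gamma_ju\le\theta^2\operatorname{tr}\Gamma_j\le\delta^4$ for every $j$. Taking the net point nearest to $\widetilde v(u)$, we get $\norm{\ip{\widetilde v(u)}u}_{L^2(\mu)}\le2\delta^2$. With \eqref{eq:reg}, this gives
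\begin{equation}\label{eq:k3}
\mu(|\kappa_3(u)|>2\delta)\le\delta+4\delta^2 .
\end{equation}

\emph{Higher cumulants.} Let $M_i=\E_s\ip uX^i$. Then $\kappa_j(u)=p_j(M_1,\dots,M_j)$ for a universal polynomial $p_j$. By the Doob and Burkholder--Davis--Gundy inequalities, all moments of $\sup_s|M_i|$ and of the quadratic variation of $M_i$ are bounded independently of $d$, $Z$ and $u$. It\^o's formula therefore shows that $N=\kappa_j(u)$ satisfies the hypothesis of \eqref{eq:occ}, with $M$ depending only on $j$. By \eqref{eq:filter}, its diffusion coefficient $v_j$ obeys
\[
\ip{v_j}u=\sum_{i\le j}\partial_ip_j\cdot(M_{i+1}-M_iM_1)=\kappa_{j+1}(u).
\]
The last equality is the polynomial identity obtained by differentiating the $j$th cumulant under exponential tilting. Thus \eqref{eq:occ} gives
\[
\mu(|\kappa_{j+1}(u)|>\delta')\le\mu(|\kappa_j(u)|>t)+O_j(t/\delta'^2)\qquad\text{for all }t,\delta'>0 .
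\]
Choose the tolerances backward from order $D$ to order $3$, and finally choose $\delta$ in \eqref{eq:k3}.
\end{proof}

\section{Mixtures over the hidden frame}
This appendix collects three estimates on the mixtures $f_\pi$. The first reduces a mixture to a bounded number of directions. The other two relate its size to the information in a plain-noise release. We write $p'=p/(p-1)$.

\begin{lemma}\label{lem:lowrank}
Let $V$ be a frame, possibly empty, such that $\int\|U^\top e\|^2d\pi\le\lambda$ for all unit vectors $e$ orthogonal to $V$. Then $\norm{g_\pi-\E[g_\pi\mid y,V^\top X]}_p\to0$ as $\lambda\to0$, uniformly in $d$, $\pi$ and $V$.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial of degree at most $D$. For a unit vector $e$ orthogonal to $V$, Cauchy--Schwarz gives
\[
\ip e{\nabla f_\pi(x)}^2\le\lambda\int\|\nabla f(U^\top x)\|^2\,d\pi .
\]
The Gaussian Poincar\'e inequality in the directions orthogonal to $V$ then yields
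\[
\big\|f_\pi-\E[f_\pi\mid V^\top X]\big\|_2^2\le\lambda\norm{\nabla f}_2^2\le\lambda D\norm f_2^2 .
\]
Polynomials in $t$ with coefficients in $L^2(\nu)$ are dense in $L^p(\nu\otimes\gamma_k)$. Mixing and conditioning contract $L^p$, so the claim follows by approximation.
\end{proof}

\begin{lemma}\label{lem:obs}
If $h$ is a finite combination of the functions \eqref{eq:gen}, then
\[
\norm{h_{\pi_1}-h_{\pi_0}}_2^2\le C_h\,\KL(\sG_{\pi_1}\|\sG_{\pi_0})
\]
for all $d$, $\pi_0$ and $\pi_1$. If only degrees $l\ge1$ occur, then also $\norm{h_\pi}_2^2\le C_h\,\KL(\sG_\pi\|\sG_\circ)$.
\end{lemma}

\begin{proof}
It suffices to treat one function \eqref{eq:gen}, with $|\psi|\le1$ and $h_{\pi_1}\ne h_{\pi_0}$. Let $f=(h_{\pi_1}-h_{\pi_0})/\norm{h_{\pi_1}-h_{\pi_0}}_2$, which has pure Hermite degree $l$. The means of $\psi(y)f(w)$ under $\sG_{\pi_1}$ and $\sG_{\pi_0}$ differ by $r^l\norm{h_{\pi_1}-h_{\pi_0}}_2$. By H\"older's inequality and hypercontractivity, its second moment under either law is at most
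\[
\norm g_p\norm f_{2p'}^2\le\norm g_p(2p'-1)^l .
\]
By Cauchy--Schwarz, the squared difference of the means is at most twice the sum of the second moments times $\int(\sqrt{d\sG_{\pi_1}}-\sqrt{d\sG_{\pi_0}})^2$. This integral is at most the divergence. The second claim is proved in the same way, with $0$ in place of $h_{\pi_0}$.
\end{proof}

Now let $k=1$ and $g\not\equiv1$. Let $c_l(y)$ be the coefficient of $g(y,\cdot)$ on the orthonormal Hermite polynomial $\mathrm{he}_l$. Let $l_*$ be the least $l\ge1$ for which $c_l$ is not almost everywhere zero. This is the generative exponent of \cite{DPLB}.

\begin{lemma}\label{lem:single}
There is $C_0=C_0(g,\rho)$ such that the following hold for all $d$ and $\pi$.
\begin{enumerate}
\item[(a)] $\|\int u^{\otimes l_*}d\pi\|^2\le C_0\,\KL(\sG_\pi\|\sG_\circ)$.
\item[(b)] For each $\eta>0$ there is $\lambda=\lambda(g,\eta)>0$ such that, if $V$ spans the eigenvectors of $\int uu^\top d\pi$ with eigenvalue above $\lambda$, then
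\[
\Ent(g_\pi)\le\eta+C_0\int\|V^\top u\|^{2l_*}d\pi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $\psi=\operatorname{sign}c_{l_*}$ in \eqref{eq:gen} gives a nonzero multiple of $\mathrm{he}_{l_*}$. Since $\norm{(\mathrm{he}_l)_\pi}_2=\|\int u^{\otimes l}d\pi\|$, part (a) follows from Lemma~\ref{lem:obs}.

For (b), Lemma~\ref{lem:lowrank} and uniform continuity of $\Ent$ let us condition $g_\pi$ on $(y,V^\top X)$ at cost $\eta$. Conditioning $g(y,\ip uX)$ in this way gives $T_tg(y,\cdot)$ evaluated at a standard Gaussian, where $t=\|V^\top u\|$. By convexity it remains to show that $\Ent(T_tg)\le C_0t^{2l_*}$.

Jensen's inequality, H\"older's inequality and hypercontractivity give
\[
\int c_l^2\,d\nu\le\iint\mathrm{he}_l^2\,g\,d\gamma_1\,d\nu\le\norm g_p(2p'-1)^l .
\]
If $t^2(2p'-1)\le1/2$, it follows that
\[
\Ent(T_tg)\le\norm{T_tg-1}_2^2=\sum_{l\ge l_*}t^{2l}\int c_l^2\,d\nu=O(t^{2l_*}).
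\]
For larger $t$, use $\Ent(T_tg)\le\Ent(g)$.
\end{proof}

\begin{thebibliography}{VRHD26}
\small
\bibitem[AL24]{AL} G. Aishwarya and D. Li. The Kneser--Poulsen phenomena for entropy. Preprint, 2024.
\bibitem[BGN12]{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 2012.
\bibitem[Bir83]{Bir} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 1983.
\bibitem[BN14]{BN} H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. \emph{SIAM J. Comput.}, 2014.
\bibitem[BS16]{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[CABP13]{CABP} K. Chatzikokolakis, M. Andr\'es, N. Bordenabe and C. Palamidessi. Broadening the scope of differential privacy using metrics. \emph{PETS}, 2013.
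\bibitem[DaF20]{DF} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem[DPLB24]{DPLB} A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem[DiF84]{DiF} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 1984.
\bibitem[Dic16]{Dic} L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 2016.
\bibitem[DSZ21]{DSZ} J. Dong, W. Su and L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721.
\bibitem[DJW18]{DJW} J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. \emph{JASA}, 2018.
\bibitem[EM22]{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.
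\bibitem[Eld13]{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{GAFA}, 2013.
\bibitem[FMPD22]{FMPD} N. Fernandes, A. McIver, C. Palamidessi and M. Ding. Universal optimality and robust utility bounds for metric differential privacy. \emph{CSF}, 2022.
\bibitem[GRS09]{GRS} A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{STOC}, 2009.
\bibitem[KM77]{KM} J. K\"orner and K. Marton. Comparison of two noisy channels. \emph{Topics in Information Theory}, 1977.
\bibitem[LY23]{LY} Y. Liang and K. Yi. Concentrated geo-privacy. \emph{CCS}, 2023.
\bibitem[OMH13]{OMH} A. Onatski, M. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, 2013.
\bibitem[Pau07]{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 2007.
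\bibitem[Ree17]{Ree} G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
\bibitem[STU17]{STU} A. Smith, A. Thakurta and J. Upadhyay. Is interaction necessary for distributed private learning? \emph{IEEE S\&P}, 2017.
\bibitem[Sud78]{Sud} V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.}, 1978.
\bibitem[Tro15]{Tro} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[VRHD26]{VRHD} P. Vepakomma, A. Reisizadeh, S. Horv\'ath and M. Dahleh. Modulated learning for private and distributed regression with just a single sample per client device. arXiv:2605.07233.
\bibitem[WBP26]{WBP} Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
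\end{thebibliography}
\end{document}
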